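# Unpaired Data, Three Repetitions, and No Outcome Model: When Is Causal Inference Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates $X$ and an outcome $Y$ are measured in many experiments, but never on the same unit, and there is hidden confounding. Schur et al. (2026) showed that a linear causal effect can still be recovered. We remove the outcome model: every unit may have its own continuous response to $X$, related in any way to how it reacts to the experiments. For convex families of experiments that act affinely on $X$, we give a necessary and sufficient condition for the interventional distribution to be identifiable, for dense and for sparse effects. If the experiments shift and rescale the covariates, unpaired data identify it at exactly the points where paired data do, however little the scale varies. This remains true if the shifts, the scales and the baseline distribution are unknown, and each experiment supplies only three measurements of $X$ and one of $Y$. For Lipschitz responses, the minimax rate from $m$ such experiments is $1/\log m$. Neither knowing the experiments nor having polynomially many repetitions improves this rate.

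## 1 Introduction

### 1.1 A Motivating Example

**An effect that no shift experiment can see.** Let $X$ be the expression of a gene and $Y$ a binary phenotype. Measuring $X$ destroys the cell, so the two are recorded on different cells. A cell has a baseline expression $W\sim\mathrm{Unif}[-1,1]$, and the experiment $(a,b)$ changes it to $X=a+bW$. The baseline also modifies the cell's response. Suppose that, for a small $\delta$ and over the relevant range,
$$\mathbb P(Y=1\mid X,W)=\tfrac12+\delta\,W(X-W)^2 .$$
Then
$$\mathbb P(Y=1\mid a,b)=\tfrac12+\tfrac23\delta\,a(b-1),\qquad \mathbb P(Y=1\mid \mathrm{do}(X:=x))=\tfrac12-\tfrac23\delta x .$$
If the experiments only shift $X$, so that $b=1$, then $Y$ has the same distribution in all of them. No amount of unpaired data reveals even the sign of the effect. Paired data would reveal it, because one could adjust for $W=X-a$.

**Extrapolation in the scale.** If $b$ varies a little, the first formula can be extrapolated to $(a,b)=(x,0)$, which is the hard intervention. Here this works because the response is a polynomial. For merely continuous responses, the mean of $Y$ need not be differentiable in $(a,b)$, and extrapolation seems hopeless. We prove that its value at $(x,0)$ is nevertheless determined, provided that each cell can be brought to $x$ by some experiment. Paired data need the same condition.

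**Few repetitions.** In the setting of Schur et al. (2026), an experiment is just a label and supplies a bounded number of cells. Its parameters $(a,b)$ then cannot be estimated consistently. We show that three measurements of $X$ and one of $Y$ per experiment lose nothing for identification. Table 1 gives the result for one covariate.

| Data | Shifts only ($\epsilon=0$) | Any $\epsilon>0$ |
|---|---|---|
| Paired, $(a,b)$ recorded | $\lvert x\rvert\le L-1$ | $\lvert x\rvert\le L-1$ |
| Unpaired, $(a,b)$ recorded | no $x$ | $\lvert x\rvert\le L-1$ |
| Unpaired, labels only, $3+1$ repetitions | no $x$ | $\lvert x\rvert\le L-1$ |

*Table 1: The points $x$ at which the distribution of $Y$ under $\mathrm{do}(X:=x)$ is identifiable without an outcome model. Here $W$ is atomless with support $[-1,1]$, and $(a,b)$ ranges over $[-L,L]\times[1,1+\epsilon]$.*

**General experiments and many covariates.** Theorem 3.1 characterizes identifiability for all bounded affine first stages with unit-specific coefficients, and it allows for sparse effects. Theorem 3.5 treats few repetitions. Theorem 4.1 gives the minimax rate.

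### 1.2 Related work

**Two-sample IV.** Two-sample instrumental variable (IV) methods mostly concern linear effects (Angrist and Krueger, 1992; Zhao et al., 2019). Hartwig et al. (2026) weaken the homogeneity conditions under which such estimators have a causal meaning. Our starting point is Schur et al. (2026), who allow many experiments with few repetitions, as well as sparse effects in the sense of Pfister and Peters (2022). Their effect is linear and the same for all units.

Nonparametric IV with additive noise (Newey and Powell, 2003) also uses only the two marginal distributions; see van der Laan et al. (2025) for many small experiments. The example above violates additivity. For a binary treatment, the two marginals identify a complier effect under monotonicity (Imbens and Angrist, 1994). We know of no earlier result that identifies interventional distributions of continuous treatments from unpaired soft interventions under unrestricted effect heterogeneity. In exchange, we model the first stage, which Schur et al. do not need to do.

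**Nonseparable models.** With paired data, Imbens and Newey (2009) identify the interventional distribution by a control function. They need an overlap condition and a first stage that is monotone in a scalar error. Holovchak et al. (2025) treat multivariate $X$ under similar conditions. Control functions cannot be used without pairing, and they generally fail under multidimensional first-stage heterogeneity (Kasy, 2011). Theorem 3.1 allows such heterogeneity, and in that case it appears to be new even for paired data. Gautier and Hoderlein (2011) use Radon inversion for a binary treatment with random coefficients in the selection equation.

**Unique continuation and repeated measurements.** Extrapolation to zero noise is the idea behind SIMEX (Cook and Stefanski, 1994). Our continuation theorem belongs to the family of Holmgren's theorem (Hörmander, 1990, Section 8.6) and the double cone theorem (Borchers, 1961). Its proof adapts the mean value idea of Ásgeirsson (1937) and Holmgren's deformation argument. Logarithmic stability through Gaussian smoothing is known for wave equations (Laurent and Léautaud, 2019) and for local Radon data (Caro et al., 2014). We prove the version we need from scratch. Theorem 3.5 includes a location–scale analogue of the lemma of Kotlarski (1967).

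## 2 Unpaired Data With Heterogeneous Effects

### 2.1 Setting and main assumptions

A unit is described by an unobserved variable $U$ of arbitrary dimension. An experiment is described by a vector $z\in\mathcal Z\subset\mathbb R^k$. The covariates $X\in\mathbb R^d$ and the outcome $Y\in\mathbb R$ are generated by
$$X=X(z,U):=\Pi_0(U)+\Pi(U)z,\qquad Y\mid X,U\ \sim\ K(X,U),\tag{2.1}$$
where $K$ is a Markov kernel. We call $(\mathcal Z,\mathbb P_U,\Pi_0,\Pi)$ the *first stage*. Each unit reveals either its covariates, which we then denote by $\tilde X$, or its outcome. The target is the interventional distribution
$$P^{\mathrm{do}(x)}:=\mathbb E[K(x,U)].$$
Fix a sparsity level $s\in[d]$. The choice $s=d$ gives the dense case.

**Assumption 1.**

(i) $\mathcal Z$ is compact and convex, and $\Pi_0$ and $\Pi$ are bounded.

(ii) The distribution of $U$ and the kernel $K$ are the same in all experiments.

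(iii) For each $u$, the map $x\mapsto K(x,u)$ is weakly continuous on $\mathbb R^d$.

(iv) There is an unknown set $S^*$ with $|S^*|\le s$ such that $K(x,u)$ depends on $x$ only through $x_{S^*}$.

Part (ii) says that the experiment is a valid instrument. We assume no additivity or monotonicity of the response, and we do not restrict the confounding.

For a bounded continuous function $\varphi$, put $\Phi(x,u):=\int\varphi\,dK(x,u)$ and define the *reduced form*
$$R(z):=\mathbb E\big[\Phi(X(z,U),U)\big].\tag{2.2}$$
For $z\in\mathcal Z$, this is the mean of $\varphi(Y)$ in experiment $z$. The same formula defines a continuous function on all of $\mathbb R^k$.

### 2.2 Experiments without features

If the experiments come only with labels, then $z$ is latent. In that case we consider experiments that shift and rescale each covariate. Products, quotients and absolute values of vectors are taken coordinatewise.

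**Assumption 2.**

(i) We have $z=(a,b)\in\mathbb R^d\times(0,\infty)^d$ and $X=a+bW$. The vector $W=W(U)$ has atomless marginals.

(ii) The experiments $z_1,\dots,z_m$ are unobserved i.i.d. draws from a distribution $G$ with support $\mathcal Z$.

(iii) Each experiment yields $(\tilde X^{(1)},\dots,\tilde X^{(\tilde r)},Y)$, measured on $\tilde r+1$ independent units.

Both $G$ and the distribution of $W$ are unknown. The coordinates of $W$ may be dependent, and $\mathcal Z$ may have dimension less than $2d$.

## 3 Identifiability

Fix $x\in\mathbb R^d$, and write $\operatorname{aff}\mathcal Z$ for the affine hull of $\mathcal Z$. Identifiability is decided by two conditions on the first stage.

**(V) Virtual control.** For each $T\subseteq[d]$ with $|T|\le 2s$, there is $z_T\in\operatorname{aff}\mathcal Z$ such that, almost surely, $X_T(z_T,U)=x_T$.

**(O) Overlap.** For each $S\subseteq[d]$ with $|S|\le s$, almost surely, there is $z\in\mathcal Z$ such that $X_S(z,U)=x_S$.

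In (V), one parameter value serves all units, but it may lie far from every experiment that can be performed. In (O), the experiment must be feasible, but it may depend on the unit. All proofs are in Appendix A.

### 3.1 Experiments With Features

Suppose first that $z$ is recorded. The data then determine the distribution of $X$ and, separately, that of $Y$ for every $z\in\mathcal Z$.

**Theorem 3.1 (Identifiability without an outcome model).** Fix a first stage that satisfies Assumption 1. Then (i) holds if and only if (ii) holds.

(i) Any two kernels that satisfy Assumption 1 and give the same distribution of $Y$ in every experiment also give the same $P^{\mathrm{do}(x)}$.

(ii) Conditions (V) and (O) hold.

The first stage need not be known. If two models on the same $\mathcal Z$ satisfy Assumption 1 and (ii), and have the same marginal distributions of $X$ and of $Y$ in every experiment, then they have the same $P^{\mathrm{do}(x)}$.

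If (O) fails, then $P^{\mathrm{do}(x)}$ is not identifiable from paired data either.

**Example 3.2 (Sparse effects).** Let $X=A\zeta+bW$, where $z=(\zeta,b)$, $b$ is a scalar, and no coordinate of $W$ is constant. Let $\mathcal Z$ have nonempty interior. For nonempty $T$, the equation in (V) says that $b=0$ and $(A\zeta)_T=x_T$. Hence (V) holds for all $x$ if and only if $\ker A^\top$ contains no nonzero $2s$-sparse vector.

This is the restricted nullspace condition that Schur et al. (2026, Theorem 3.2) obtain for linear effects. Together with overlap, it identifies arbitrary $s$-sparse effects. For generic $A$, it holds with $\dim\mathcal Z=2s+1$, whatever the value of $d$.

The proof of Theorem 3.1 rests on the following observation. If the experiment $z_u$ brings the relevant covariates of unit $u$ to their target values, then moving $z$ in the direction $z_u-z_T$ does not change these covariates. The reduced form is thus a mixture of functions, each constant along some direction that points from $z_T$ into $\mathcal Z$.

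For $z_0\in\mathbb R^k$ and $\mathcal C\subset\mathbb R^k$, let $\mathcal R(z_0,\mathcal C)$ be the class of all functions $R=\mathbb E[F_\omega]$ with the following properties:

- $\omega$ is a random element, and $(\omega,z)\mapsto F_\omega(z)$ is measurable.
- Each $F_\omega:\mathbb R^k\to[-1,1]$ is continuous.
- For almost every $\omega$, there is $v\in\mathcal C-z_0$ such that $F_\omega(z+tv)=F_\omega(z)$ for all $z\in\mathbb R^k$ and $t\in\mathbb R$.

**Theorem 3.3 (Continuation).** Let $\mathcal Z\subset\mathbb R^k$ be compact and convex with nonempty interior, and let $z_0\in\mathbb R^k$.

(i) If $R\in\mathcal R(z_0,\mathcal Z)$ vanishes on $\mathcal Z$, then $R(z_0)=0$.

(ii) Let $\mathcal C\subset\operatorname{int}\mathcal Z$ be compact and convex. There is a constant $C=C(\mathcal Z,\mathcal C,z_0)$ such that, for all $\lambda\ge1$ and all $L$-Lipschitz $R\in\mathcal R(z_0,\mathcal C)$,
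$$\sup_{\mathcal Z}|R|\le e^{-\lambda}\quad\Longrightarrow\quad |R(z_0)|\le C(1+L)/\lambda .$$

**Remark 3.4 (Unbounded baselines).** Let $X=a+bW$ with $\mathbb E e^{\epsilon\|W\|}<\infty$ for some $\epsilon>0$, as for Gaussian $W$. If $a$ ranges over all of $\mathbb R^d$ and $b$ over an open set, there is a shorter argument. Let $g$ be a Schwartz function with compactly supported Fourier transform. By the Paley–Wiener bound,
$$\int g(a)R(a,b)\,da=\mathbb E\int g(\xi-bW)\,\Phi(\xi,U)\,d\xi$$
is holomorphic in $b$ near $\mathbb R^d$. It is therefore determined at $b=0$. Varying $g$ identifies $P^{\mathrm{do}(x)}$ for every $x$.

### 3.2 Experiments Without Features

**Theorem 3.5 (Three repetitions suffice).** Consider models that satisfy Assumptions 1 and 2.

(i) Suppose two models give the same distribution of $(\tilde X^{(1)},\tilde X^{(2)},\tilde X^{(3)},Y)$. If one of them satisfies (V) and (O), then so does the other, and they have the same $P^{\mathrm{do}(x)}$.

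(ii) If $W$ has the same distribution in both models, then (i) holds with $(\tilde X^{(1)},\tilde X^{(2)},Y)$.

(iii) The distribution of $(\tilde X^{(1)},Y)$ does not in general identify $P^{\mathrm{do}(x)}$. This is so even if (V) and (O) hold and both $G$ and the distribution of $W$ are known.

Part (i) also shows that the observed distribution determines whether (V) and (O) hold. Part (ii) applies when there is a large control group. With such a group, two is the exact number of repetitions of $X$ that is needed. We do not know whether two suffice without it.

**Corollary 3.6 (Pairing is not needed).** Let Assumptions 1 and 2 hold, and let $\mathcal Z$ have nonempty interior in $\mathbb R^{2d}$. If (O) holds, then $P^{\mathrm{do}(x)}$ is identifiable from three unpaired measurements of $X$ and one of $Y$ per experiment. If (O) fails, it is not identifiable even from unlimited paired data with recorded $z$.

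## 4 Estimation

We estimate $\theta:=\mathbb E[Y\mid\mathrm{do}(X:=x)]$ as $m\to\infty$, with $\tilde r=3$. Fix $d$, $s$, $x$, $\mathcal Z$, a constant $M\ge 1$, and a compact convex set $\mathcal C$ in the relative interior of $\mathcal Z$.

**Assumption 3.** Assumptions 1 and 2 hold, and so do the following.

(i) For each $|T|\le2s$, there is $(a,b)\in\operatorname{aff}\mathcal Z$ with $a_T=x_T$ and $b_T=0$. For each $|S|\le s$ and $w\in[0,1]^d$, there is $(a,b)\in\mathcal C$ with $(a+bw)_S=x_S$.

(ii) $G$ gives mass at least $t^{2d}/M$ to each ball of radius $t\le1$ centered in $\mathcal Z$.

(iii) $W$ has a density $p\ge1/M$ on $[0,1]^d$. This density is the restriction of a function on $\mathbb R^d$ whose derivatives of orders $0,\dots,2d$ are continuous and bounded by $M$.

(iv) $Y\in[0,1]$, and the mean of $K(\cdot,u)$ is $1$-Lipschitz for every $u$.

Part (i) is (V) together with a strict form of (O). Let $\mathcal M$ be the class of models that satisfy Assumption 3, and suppose it is nonempty. In this section, $R$ is the reduced form for $\varphi(y)=y$.

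**The estimator.** Put $\delta:=m^{-1/(8d)}$ and $\eta:=\delta^{1/(12d+2)}$. Split the experiments into two halves.

1. *Baseline.* In the first half, keep the experiments with
$$\textstyle\sum_j(\tilde X_j^{(2)}-\tilde X_j^{(1)})\ge\max_{\mathcal Z}\sum_jb_j-\delta .$$
For each of them, project $(\tilde X^{(3)}-\tilde X^{(1)})/(\tilde X^{(2)}-\tilde X^{(1)})$ onto $[0,1]^d$. Among the densities allowed by Assumption 3(iii), let $\hat p$ minimize the $1$-Wasserstein distance to the empirical distribution of these points, up to $\delta$.

2. *Reduced form.* Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal Z$. Fix a smooth function $\chi$ with values in $[0,1]$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. For $z\in\mathcal N$, put $\chi_z:=\chi((\cdot-z)/\eta)$. Lemma A.4 provides a function $\psi_z$ such that, if $W\sim\hat p$, the mean of $\psi_z(\tilde X^{(1)},\tilde X^{(2)})$ in experiment $z'$ is $\chi_z(z')$. Summing over the second half, set
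$$\hat R(z)\in\arg\min_{t\in[0,1]}\Big|\sum_e\psi_z(\tilde X_e^{(1)},\tilde X_e^{(2)})\,(Y_e-t)\Big| .$$

3. *Extrapolation.* Choose a model in $\mathcal M$ whose reduced form $R'$ minimizes $\max_{\mathcal N}|R'-\hat R|$ up to $\eta$. Let $\hat\theta$ be its value of $\theta$.

**Theorem 4.1 (Minimax rate).** There are constants $c,C>0$ such that, for all large $m$,
$$\frac{c}{\log m}\le\inf_{\bar\theta}\sup_{\mathcal M}\mathbb E|\bar\theta-\theta|\le\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|\le\frac{C}{\log m}.$$
More generally, every estimator that uses $N\ge2$ unpaired outcomes has maximal risk at least $c/\log N$. This holds even if it is given $G$, $p$, all the $z_e$ and any number of measurements of $X$.

The slow rate is therefore not caused by the small number of repetitions. Recording $z$ and taking polynomially many repetitions changes only the constant.

**Remark 4.2.** Suppose that $n$ outcomes and $\tilde n$ covariate vectors are assigned to experiments uniformly at random, and that $n/m$ and $\tilde n/m$ have positive limits. This is the regime of Schur et al. (2026). A positive fraction of the experiments then has at least three measurements of $X$ and one of $Y$. Theorem 4.1 applies to these experiments, however small the two limits are.

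The estimator serves to establish the rate. It uses $\mathcal Z$ and $M$, the dimension $d$ is fixed, and we make no claim about its computational cost or its behavior in small samples.

## A Proofs

The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 3.3

We begin with a formula that recovers a function outside a ball from its values inside. The formula does not depend on the direction along which the function is constant, so it passes to mixtures.

Fix an even integer $\ell\ge k$. Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^{\ell+2}$, and view functions on $\mathbb R^k$ as functions on $\mathbb R^{\ell+2}$ that ignore the other coordinates. Let $e$ be the last basis vector, $\sigma$ the uniform distribution on the unit sphere of $\mathbb R^{\ell+2}$, and $T_n$ the $n$th Chebyshev polynomial. For $y_0\in\mathbb R^k$, put
$$\tilde y_0:=y_0+\sqrt{1-\|y_0\|^2}\;e,\qquad J_n(f):=\int f(y)\,T_n(\tilde y_0\cdot y)\,d\sigma(y).$$
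The square root may be imaginary, and the dot product is bilinear. The Chebyshev recursion gives $|T_n(\zeta)|\le(2|\zeta|+1)^n$. So, for $y_0$ in a bounded set, there is $A>1$ with
$$|J_n(f)|\le A^n\sup_{\|y\|\le1}|f(y)|.\tag{A.1}$$

**Lemma A.1.** Let $f$ be entire on $\mathbb C^k$, with $|f(y+iy')|\le \exp(\mu\|y'\|^2/2)$ for real $y,y'$. Suppose that $f$ is constant along a real unit vector $v$ and that the line $y_0+\mathbb Rv$ meets the closed unit ball. Then
$$f(y_0)=c_\ell\sum_{n\ge1}n^\ell J_n(f),\qquad |J_n(f)|\le C_\ell \exp(\mu\tau^2-n\tau)\quad\text{for }0<\tau\le1,$$
where $c_\ell$ and $C_\ell$ depend only on $\ell$.

*Proof.* Let $y_\perp:=y_0-(y_0\cdot v)v$. By assumption $\|y_\perp\|\le1$, so
$$y_1:=y_\perp+\sqrt{1-\|y_\perp\|^2}\,e$$
is a real unit vector. It satisfies $f(y_1)=f(y_0)$.

Both $f$ and $\sigma$ are invariant under rotations of the plane spanned by $v$ and $e$. Hence the polynomial
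$$(\alpha,\beta)\mapsto\int f(y)\,T_n\big((y_\perp+\alpha v+\beta e)\cdot y\big)\,d\sigma(y)$$
is rotation invariant, and so it is a polynomial in $\alpha^2+\beta^2$. Both $\tilde y_0$ and $y_1$ have the form $y_\perp+\alpha v+\beta e$ with $\alpha^2+\beta^2=1-\|y_\perp\|^2$. We may therefore replace $\tilde y_0$ by $y_1$ in $J_n(f)$.

Polar coordinates around $y_1$ now give
$$J_n(f)=\int_0^\pi H(t)\cos(nt)\,dt,\qquad H(t):=c'_\ell\sin^\ell t\int f(y_1\cos t+w\sin t)\,dw .$$
Here $dw$ is the uniform distribution on the unit sphere of $y_1^\perp$, and $1/c'_\ell=\int_0^\pi\sin^\ell t\,dt$. The function $H$ is entire and $2\pi$-periodic. It is even because $\ell$ is even.

If $\operatorname{Im}t=\tau\in(0,1]$, the imaginary part of $y_1\cos t+w\sin t$ has norm $\sinh\tau\le\sqrt2\,\tau$. Thus $|H(t)|\le C\exp(\mu\tau^2)$ there. Shifting the contour in $J_n(f)=\frac12\int_{-\pi}^{\pi}H(t)\exp(int)\,dt$ gives the bound on $J_n(f)$.

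Finally, differentiate the Fourier series $H(t)=J_0/\pi+(2/\pi)\sum_{n\ge1}J_n\cos nt$ exactly $\ell$ times at $0$. Since $H^{(\ell)}(0)=c'_\ell\,\ell!\,f(y_1)$, this gives the formula. ∎

Translate so that $z_0=0$, and fix a compact convex set $\mathcal C\subset\operatorname{int}\mathcal Z$. Let $\gamma_\lambda$ be the density of $\mathcal N(0,\lambda^{-1}\mathrm{Id})$, and write $F^\lambda:=F*\gamma_\lambda$. If $|F|\le1$, then $F^\lambda$ is entire and
$$|F^\lambda(y+iy')|\le \exp(\lambda\|y'\|^2/2).$$
It is constant along every direction along which $F$ is constant.

Call $(R,\lambda)$ *admissible* if $\lambda\ge1$, $R\in\mathcal R(0,\mathcal C)$ and $\sup_{\mathcal Z}|R|\le e^{-\lambda}$. Let $\Omega$ be the set of points that have a neighborhood on which
$$|R^\lambda|\le Ce^{-\kappa\lambda}\quad\text{for all admissible }(R,\lambda),\tag{A.2}$$
for some $C,\kappa>0$. The set $\Omega$ is open, and (A.2) holds with uniform constants on each of its compact subsets. Gaussian tail bounds give $\operatorname{int}\mathcal Z\subset\Omega$.

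We will show that $0\in\Omega$. This is clear if $0\in\mathcal C$, so assume $0\notin\mathcal C$.

**Lemma A.2.** Let $B\subset\Omega$ be a closed ball and let $V$ be a bounded open set. If the line $y+\mathbb Rv$ meets $B$ for all $y\in V$ and $v\in\mathcal C$, then $V\subset\Omega$.

*Proof.* Let $B$ have center $q$ and radius $\varrho$. Fix $y\in V$ and an admissible $(R,\lambda)$. Apply Lemma A.1 to each function $F_\omega^\lambda(q+\varrho\,\cdot)$, with $y_0=(y-q)/\varrho$ and $\mu=\lambda\varrho^2$. Then average over $\omega$, which the uniform bound on $J_n$ permits. Writing $J_n:=J_n(R^\lambda(q+\varrho\,\cdot))$ and using (A.1) and (A.2), we get
$$R^\lambda(y)=c_\ell\sum_{n\ge1} n^\ell J_n,\qquad |J_n|\le C\min\big\{A^ne^{-\kappa\lambda},\ e^{\lambda\varrho^2\tau^2-n\tau}\big\}.$$
Choose $\epsilon:=\kappa/(2\log A)$ and $\tau:=\min\{1,\epsilon/(2\varrho^2)\}$. For $n\le\epsilon\lambda$, the first bound gives $|J_n|\le Ce^{-\kappa\lambda/2}$. For $n>\epsilon\lambda$, the second gives $|J_n|\le Ce^{-n\tau/2}$. The sum is therefore exponentially small in $\lambda$, uniformly in $y$ and $R$. ∎

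**Lemma A.3.** We have $0\in\Omega$.

*Proof.* Let $B_1$ be the closed unit ball, and choose $\rho>0$ with $\mathcal C+2\rho B_1\subset\operatorname{int}\mathcal Z$. For $t\in[0,1]$, put
$$\mathcal C':=\mathcal C+\rho B_1,\qquad E_t:=t\,\mathcal C'+\rho B_1 .$$
Then $E_1\subset\Omega$. Suppose that $E_0\not\subset\Omega$. By compactness, there is a largest $t$ with $E_t\not\subset\Omega$, and $t<1$. Take a point
$$y=tq+\rho\nu\notin\Omega,\qquad q\in\mathcal C',\quad\|\nu\|\le1 .$$
The open ball with center $tq$ and radius $\rho$ is covered by the balls $t'q+\rho B_1\subset E_{t'}$ with $t'>t$. So it lies in $\Omega$, and hence $\|\nu\|=1$.

Let $q'\in\mathcal C'$ and $t'>t$. By convexity, $tq+(t'-t)q'\in t'\mathcal C'$. Since $y\notin E_{t'}$, we have $\|\rho\nu-(t'-t)q'\|>\rho$. Letting $t'\downarrow t$ gives $\nu\cdot q'\le0$. The choice $q'=v+\rho\nu$ yields
$$\nu\cdot v\le-\rho\quad\text{for all }v\in\mathcal C .$$
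The distance from $tq$ to the line $y+\mathbb Rv$ equals $\rho\,(1-(\nu\cdot v)^2/\|v\|^2)^{1/2}$. It is thus at most some $\rho'<\rho$, uniformly in $v\in\mathcal C$. Apply Lemma A.2 to the closed ball with center $tq$ and radius $(\rho+\rho')/2$, and to a small neighborhood of $y$. This gives $y\in\Omega$, a contradiction. ∎

*Proof of (i).* Take $q\in\operatorname{int}\mathcal Z$ and $\epsilon\in(0,1)$. Put
$$z_\epsilon:=(1-\epsilon)z_0+\epsilon q,\qquad \mathcal C_\epsilon:=(1-\epsilon)\mathcal Z+\epsilon q\subset\operatorname{int}\mathcal Z .$$
Since $\mathcal C_\epsilon-z_\epsilon=(1-\epsilon)(\mathcal Z-z_0)$, we have $R\in\mathcal R(z_\epsilon,\mathcal C_\epsilon)$. As $R$ vanishes on $\mathcal Z$, every $\lambda\ge 1$ is admissible. Lemma A.3, applied at $z_\epsilon$, gives $R(z_\epsilon)=\lim_{\lambda\to\infty}R^\lambda(z_\epsilon)=0$. Now let $\epsilon\to0$ and use the continuity of $R$.

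*Proof of (ii).* For $\xi\in\mathbb R^k$, the convolution of $e^{2i\xi\cdot z}\gamma_\lambda(z)$ with $\gamma_\lambda$ is $e^{-\|\xi\|^2/\lambda}e^{i\xi\cdot z}\gamma_{\lambda/2}(z)$. Hence
$$\int R(z)\,\gamma_{\lambda/2}(z)\,e^{i\xi\cdot z}dz=e^{\|\xi\|^2/\lambda}\int R^\lambda(z)\,\gamma_\lambda(z)\,e^{2i\xi\cdot z}dz .$$
By Lemma A.3 and a Gaussian tail bound, the last integral has modulus at most $Ce^{-\kappa\lambda}$ for some $\kappa>0$. Put $\epsilon:=\sqrt{\kappa/2}$. For $\|\xi\|\le\epsilon\lambda$, the left side then has modulus at most $Ce^{-\kappa\lambda/2}$.

Let $g$ be a Schwartz probability density whose Fourier transform is supported in the unit ball, and put $g_\lambda(z):=(\epsilon\lambda)^kg(\epsilon\lambda z)$. Writing $g_\lambda$ as a Fourier integral over $\|\xi\|\le\epsilon\lambda$ gives
$$\Big|\int R(z)\,e^{-\lambda\|z\|^2/4}g_\lambda(z)\,dz\Big|\le C\lambda^ke^{-\kappa\lambda/2}.$$
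This integral differs from $R(0)$ by at most
$$\int\big(L\|z\|+\lambda\|z\|^2/4\big)\,g_\lambda(z)\,dz\le C(1+L)/\lambda .$$
The claim follows. ∎

### A.2 Proof of Theorem 3.1

**(ii) ⇒ (i).** We prove the version with two possibly different first stages. Let the two kernels depend on the coordinates in $S$ and in $S'$, respectively, and put $T:=S\cup S'$.

The function $z\mapsto\mathbb E\|X_T(z,U)-x_T\|^2$ is a polynomial. The two models give the same values on $\mathcal Z$, and hence on $\operatorname{aff}\mathcal Z$. So a single point $z_T$ satisfies (V) in both models.

Fix a continuous $\varphi$ with $|\varphi|\le1$, and let $R$ and $R'$ be the two reduced forms. Their values at $z_T$ are the integrals of $\varphi$ under the two interventional distributions. If $z_T\in\mathcal Z$, we are done. Otherwise, choose coordinates on $\operatorname{aff}\mathcal Z$, so that $\mathcal Z$ has nonempty interior.

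By (O), for almost every $u$ there is $z_u\in\mathcal Z$ with
$$X_S(z_u,u)=x_S=X_S(z_T,u).$$
The affine map $X_S(\cdot,u)$ is then constant along $z_u-z_T$, and so is $\Phi(X(\cdot,u),u)$. The same holds in the second model. Mixing the two populations with equal weights and opposite signs shows that $(R-R')/2\in\mathcal R(z_T,\mathcal Z)$. This function vanishes on $\mathcal Z$, so Theorem 3.3(i) gives $R(z_T)=R'(z_T)$. As $\varphi$ was arbitrary, the interventional distributions agree.

**(i) ⇒ (O).** Suppose that (O) fails for $S$. Then
$$\Delta(u):=\min_{z\in\mathcal Z}\|X_S(z,u)-x_S\|$$
is positive with positive probability. Given $X=\xi$ and $U=u$, let $Y$ be Bernoulli with success probability $\min\{1,(\Delta(u)-\|\xi_S-x_S\|)_+\}$. In every experiment, $Y=0$ almost surely. So even paired data cannot distinguish this kernel from $Y\equiv0$. Under $\mathrm{do}(X:=x)$, however, $Y=1$ has positive probability.

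**(i) ⇒ (V).** Suppose that (V) fails for $T$. The set
$$\{X_T(z,\cdot)-x_T:z\in\operatorname{aff}\mathcal Z\}$$
is a finite-dimensional affine subspace of $L^2(\mathbb P_U;\mathbb R^T)$. It consists of bounded functions and does not contain $0$. Its element $h$ of smallest norm satisfies
$$\mathbb E\big[h(U)^\top(X_T(z,U)-x_T)\big]=\mathbb E\|h(U)\|^2=:\kappa>0\quad\text{for all }z\in\mathcal Z .$$
Partition $T$ into sets $S$ and $S'$ of size at most $s$. Consider Bernoulli outcomes with success probabilities
$$\tfrac12+\epsilon\, h_S(u)^\top(\xi_S-x_S)\qquad\text{and}\qquad\tfrac12+\epsilon\kappa-\epsilon\, h_{S'}(u)^\top(\xi_{S'}-x_{S'}),$$
clipped to $[0,1]$. For small $\epsilon>0$, the clipping is inactive in all experiments and at $\xi=x$. The two kernels then give the same distribution of $Y$ in every experiment. Their interventional means are $\frac12$ and $\frac12+\epsilon\kappa$. ∎

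### A.3 Proof of Theorem 3.5 and Corollary 3.6

Write $\tilde X^{(i)}=a+bW^{(i)}$ and
$$D:=|\tilde X^{(2)}-\tilde X^{(1)}|=b\,|W^{(2)}-W^{(1)}|.$$

**(ii).** For multi-indices $\alpha$ and $\beta$,
$$\mathbb E\big[(\tilde X^{(1)})^\alpha D^\beta\mid z\big]=\sum_{\gamma\le\alpha}\binom\alpha\gamma\,\mathbb E\big[(W^{(1)})^\gamma|W^{(2)}-W^{(1)}|^\beta\big]\,a^{\alpha-\gamma}b^{\beta+\gamma}.$$
The coefficient of $a^\alpha b^\beta$ is positive, because $W$ has atomless marginals. All other terms have lower degree in $a$. By induction on $|\alpha|$, there are functions $\psi_{\alpha\beta}$, depending only on the distribution of $W$, such that
$$\mathbb E[\psi_{\alpha\beta}(\tilde X^{(1)},\tilde X^{(2)})\mid z]=a^\alpha b^\beta .$$
The units are independent given $z$, so
$$\mathbb E\big[\psi_{\alpha\beta}(\tilde X^{(1)},\tilde X^{(2)})\,\varphi(Y)\big]=\int a^\alpha b^\beta R(z)\,dG(z).$$
These moments determine the compactly supported signed measure $R\,dG$. The choice $\varphi\equiv1$ determines $G$, and hence $\mathcal Z$. Since $R$ is continuous, it is then determined on $\mathcal Z$ for every $\varphi$.

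The two models thus have the same $\mathcal Z$ and the same marginals of $X$ and $Y$ in every experiment. Conditions (V) and (O) depend only on $\mathcal Z$ and the distribution of $W$. Theorem 3.1 completes the argument.

**(i).** The idea is to use two repetitions to single out one extreme experiment. The third repetition then reveals the distribution of $X$ in that experiment.

Consider the observable vector
$$\Lambda:=\Big(\prod_jD_j,\ D_1,\dots,D_d,\ \tilde X^{(1)}_1,\dots,\tilde X^{(1)}_d\Big).$$
It is a continuous function $\Lambda(z,w,w')$ of $(z,W^{(1)},W^{(2)})$. This triple has the compact support $\mathcal Z\times\mathcal W\times\mathcal W$, where $\mathcal W$ is the support of $W$. The support of $\Lambda$ is the image of that set, so it has a lexicographically largest element $\Lambda^*$. Let $z^*=(a^*,b^*)$ be the unique point of $\mathcal Z$ at which $(\prod_jb_j,\,b,\,a)$ is lexicographically largest.

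We claim that $\Lambda(z,w,w')=\Lambda^*$ implies $z=z^*$. The first entry of $\Lambda^*$ is positive, so $w_j\ne w'_j$ for all $j$. For such fixed $w$ and $w'$, ordering the points of $\mathcal Z$ lexicographically by $\Lambda(\cdot,w,w')$ is the same as ordering them by $(\prod_jb_j,\,b,\,a)$. The point $z$ is maximal in the first order, so $z=z^*$.

By compactness, the largest value of $\|z-z^*\|$ that is compatible with $\|\Lambda-\Lambda^*\|\le\epsilon$ tends to $0$ with $\epsilon$. The event $\{\|\Lambda-\Lambda^*\|\le\epsilon\}$ has positive probability, and $W^{(3)}$ is independent of $(z,\Lambda)$. So, as $\epsilon\to0$, the conditional distribution of $\tilde X^{(3)}$ given this event converges weakly to the distribution of
$$W^*:=a^*+b^*W .$$
Hence $W^*$ has the same distribution in both models.

In each model, write $X=a'+b'W^*$ with $(a',b'):=(a-ba^*/b^*,\,b/b^*)$. This is an invertible linear change of $z$. It preserves the assumptions, conditions (V) and (O), and $P^{\mathrm{do}(x)}$. Now apply (ii).

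**(iii).** Let $d=1$, $U=W\sim\mathrm{Unif}[0,1]$ and $x=\frac12$. In the coordinates $(l,h):=(a,a+b)$, take
$$\mathcal Z:=\{l\ge0,\ h\le1,\ h-l\ge\tfrac14\},$$
and let $G$ have density proportional to $h-l$. Condition (V) holds with $l=h=\frac12$. Condition (O) holds with $b=\frac14$ and $a=\frac12-\frac w4$. Define
$$\Psi:=l(1-h)(h-l-\tfrac14)^2,\qquad Q:=\partial_l\partial_h\Psi .$$
Then $Q$ is a quadratic polynomial, and its value at $l=h=\frac12$ is $-\frac{17}{16}$.

Choose polynomials $q_j$ with $\mathbb E[q_j(W)W^i]=\mathbf 1\{i=j\}$ for $0\le i,j\le2$. For $j\le n\le2$, they satisfy $\mathbb E[q_j(W)(a+bW)^n]=\binom nja^{n-j}b^j$. So there is a polynomial $P$ with $\mathbb E[P(a+bW,W)]=Q$ for all $(a,b)$.

Let $Y$ be Bernoulli with success probability $\frac12+\epsilon P(X,W)$, clipped to $[0,1]$, where $|\epsilon|$ is small. Its interventional mean is $\frac12-\frac{17}{16}\epsilon$.

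Given $z$, the density of $\tilde X^{(1)}$ at $t$ is $\mathbf 1\{l<t<h\}/(h-l)$. The signed measure $\mathbb E[(Y-\frac12)\mathbf 1\{\tilde X^{(1)}\in dt\}]$ therefore has a density proportional to
$$\int_0^t\!\!\int_t^1Q\,\mathbf 1\{h-l\ge\tfrac14\}\,dh\,dl .$$
The integrand is the mixed derivative of $l(1-h)(h-l-\frac14)_+^2$. This function vanishes at all four corners of $[0,t]\times[t,1]$, so the integral is zero. Hence the distribution of $(\tilde X^{(1)},Y)$ does not depend on $\epsilon$. ∎

**Corollary 3.6.** Here $\operatorname{aff}\mathcal Z=\mathbb R^{2d}$, so (V) holds with $z_T=(x,0)$. Combine Theorem 3.5(i) with the last statement of Theorem 3.1. ∎

### A.4 Proof of Theorem 4.1

Let $b_0>0$ be the smallest value of any $b_j$ on $\mathcal Z$. We use the coordinates $(l,h)=(a,a+b)$ and the operator $\partial:=\prod_j(-\partial_{l_j})\partial_{h_j}$.

**Lemma A.4.** Let $p$ satisfy Assumption 3(iii). Let $f$ be a smooth function that vanishes whenever some $b_j\le b_0/2$. Then there is a function $\psi$ such that
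$$\mathbb E_p[\psi(\tilde X^{(1)},\tilde X^{(2)})\mid z]=f(z)\ \text{ for all }z\in\mathcal Z,\qquad\|\psi\|_\infty\le C\|\partial f\|_\infty .$$
The constant $C$ depends only on $d$, $M$ and $\mathcal Z$.

*Proof.* Choose $L$ such that $\mathcal Z\subset[-L,L]^{2d}$ in the coordinates $(l,h)$. Let $\mathcal X$ be the Banach space of continuous functions on this cube that vanish whenever some $h_j-l_j\le b_0/2$. For $\psi\in\mathcal X$, define
$$\mathcal A\psi(l,h):=\int_{\prod_j[l_j,L]}\int_{\prod_j[-L,h_j]}\psi(y,y')\,g(l,h,y,y')\,dy'\,dy,$$
where
$$g(l,h,y,y'):=\frac{p((y-l)/b)\;p((y'-l)/b)}{\prod_jb_j^2}.$$
The integrand vanishes unless $l\le y\le y'\le h$ and all $b_j>b_0/2$. Hence $\mathcal A\psi(z)=\mathbb E_p[\psi\mid z]$ on $\mathcal Z$. We may also modify $g$ where some $b_j<b_0/2$. Using the extension of $p$, we can thus assume that $g$ has bounded continuous derivatives up to order $2d$.

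Each of the $2d$ derivatives in $\partial$ acts either on one limit of integration or on $g$. Therefore
$$\partial\mathcal A\psi=g_0\psi+\mathcal B\psi,\qquad g_0:=p(\mathbf 0)\,p(\mathbf 1)\Big/\prod_jb_j^2 .$$
Where all $b_j\ge b_0/2$, we have $g_0\ge c$. The operator $\mathcal B$ is a finite sum. Each of its terms integrates $\psi$ against a bounded continuous kernel over a nonempty subset of the variables, while the other variables are fixed at $y_j=l_j$ or $y'_j=h_j$. In particular, $\mathcal B$ maps $\mathcal X$ to itself.

For $t\ge1$, consider the equivalent norm
$$\|\psi\|_t:=\sup_{l,h} e^{-t\sum_j(h_j-l_j)}|\psi(l,h)| .$$
Each integration contributes a factor of at most $1/t$, so $\|\mathcal B\psi\|_t\le(C/t)\|\psi\|_t$. For a large fixed $t$, a Neumann series gives $\psi\in\mathcal X$ with $\partial\mathcal A\psi=\partial f$ and $\|\psi\|_\infty\le C\|\partial f\|_\infty$.

The function $\mathcal A\psi-f$ vanishes near all faces $l_j=L$ and $h_j=-L$. Integrating from these faces, one variable at a time, shows that it is zero. ∎

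**Upper bound.** The approximate minimizers can be chosen from countable dense sets, which makes them measurable. If no experiment is kept in Step 1, choose any admissible $\hat p$.

*Step 1.* Let $\bar b:=\max_{\mathcal Z}\sum_jb_j$. An experiment is kept if and only if
$$\Big(\bar b-\sum_jb_j\Big)+\sum_jb_j\big(W_j^{(1)}+1-W_j^{(2)}\big)\le\delta .$$
By Assumption 3(ii) and (iii), this event has probability at least $c\delta^{4d}=cm^{-1/2}$. By Chebyshev's inequality, at least $c\sqrt m$ experiments are kept, except with probability $Cm^{-1/2}$.

In a kept experiment, $W^{(1)}$ is within $C\delta$ of $\mathbf 0$ and $W^{(2)}$ is within $C\delta$ of $\mathbf 1$. The computed ratio equals $(W^{(3)}-W^{(1)})/(W^{(2)}-W^{(1)})$, so it is within $C\delta$ of $W^{(3)}$. Given the selection, the variables $W^{(3)}$ are i.i.d. with density $p$.

The empirical distribution of $n$ such variables has expected Wasserstein distance at most $Cn^{-1/(d+2)}$ from $p$. This follows by binning into cubes of side $n^{-1/(d+2)}$. Altogether, the Wasserstein distance $\mathsf W(\hat p,p)$ has expectation at most $C\delta$. Since $\hat p-p$ is $C$-Lipschitz on the cube,
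$$\|\hat p-p\|_1^2\le\int(\hat p-p)^2\le C\,\mathsf W(\hat p,p).$$
Hence $\mathbb E\|\hat p-p\|_1\le C\sqrt\delta$.

*Step 2.* For large $m$, Lemma A.4 applies to $\hat p$ and $f=\chi_z$. It gives $\|\psi_z\|_\infty\le C\eta^{-2d}$. Let $\hat A_z$ and $\hat B_z$ be the averages of $\psi_zY$ and of $\psi_z$ over the second half of the experiments. Put
$$A_z:=\int\chi_zR\,dG,\qquad B_z:=\int\chi_z\,dG\ge c\eta^{2d},\qquad \Delta_z:=|\hat A_z-A_z|+|\hat B_z-B_z| .$$
Replacing $\hat p$ by $p$ changes the conditional mean of $\psi_z$ by at most $2\|\psi_z\|_\infty\|\hat p-p\|_1$. Adding the sampling error gives
$$\mathbb E\Delta_z\le C\eta^{-2d}\big(\sqrt\delta+m^{-1/2}\big)\le C\eta^{-2d}\sqrt\delta .$$
Comparing $\hat R(z)$ with the candidate $t=A_z/B_z\in[0,1]$ shows that $|A_z-\hat R(z)B_z|\le2\Delta_z$. Since $R$ is $\sqrt2$-Lipschitz, we also have $|A_z/B_z-R(z)|\le C\eta$. With $|\mathcal N|\le C\eta^{-2d}$ and $\sqrt\delta=\eta^{6d+1}$, it follows that
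$$\mathbb E\max_{\mathcal N}|\hat R-R|\le C\big(\eta+\eta^{-6d}\sqrt\delta\big)\le C\eta .$$

*Step 3.* The true model is one of the candidates, and both $R$ and $R'$ are Lipschitz. Hence $\mathbb E\sup_{\mathcal Z}|R'-R|\le C\eta$. By Markov's inequality, $\sup_{\mathcal Z}|R'-R|\le\sqrt\eta$, except with probability $C\sqrt\eta$.

Let $T$ be the union of the sets $S^*$ of the two models, and take $z_T$ from Assumption 3(i). As in Section A.2, the function $(R'-R)/2$ belongs to $\mathcal R(z_T,\mathcal C)$ on $\operatorname{aff}\mathcal Z$. Its value at $z_T$ is $(\hat\theta-\theta)/2$. There are finitely many sets $T$, so Theorem 3.3(ii) gives
$$\mathbb E|\hat\theta-\theta|\le\frac C{\log(1/\eta)}+C\sqrt\eta\le\frac C{\log m}.$$

**Lower bound.** Fix $G$ and $p$ from any model in $\mathcal M$, and take $U=W$. Let $p_1\ge1/M$ be the density of $W_1$ on $[0,1]$.

We use a classical iterated convolution (Hörmander, 1990, Section 1.3). Put $n:=\lceil\max\{b_0,\log4N\}\rceil$. Let $g_n$ be the density of the sum of one $\mathrm{Unif}[0,\frac12]$ variable and $n$ variables with distribution $\mathrm{Unif}[0,\frac1{2n}]$, all independent. Then $g_n$ is supported in $[0,1]$ and bounded by $2$. Its characteristic function satisfies $|\hat g_n(t)|\le(4n/|t|)^n$.

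Put $\omega:=4en/b_0\ge1$. Given $X=\xi$ and $W=w$, let $Y$ be Bernoulli with success probability
$$\frac12\pm\frac{\cos(\omega(\xi_1-x_1))}{8M\omega}\cdot\frac{g_n(w_1)}{p_1(w_1)} .$$
These functions take values in $[\frac14,\frac34]$, are $\frac14$-Lipschitz in $\xi$, and depend only on $\xi_1$. So both models lie in $\mathcal M$. Their targets are $\theta_\pm=\frac12\pm\frac1{8M\omega}$.

In the experiment $(a,b)$, the success probability of $Y$ differs from $\frac12$ by at most $|\hat g_n(\omega b_1)|\le e^{-n}$. The experiments and the measurements of $X$ have the same distribution in both models. Given the experiments, the outcomes are independent of these measurements and of each other. The total variation distance between the two data distributions is therefore at most $2Ne^{-n}\le\frac12$.

Le Cam's two-point inequality now gives, for every estimator $\bar\theta$,
$$\max_\pm\mathbb E_\pm|\bar\theta-\theta_\pm|\ge\frac1{16M\omega}\ge\frac c{\log N}.$$
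The choice $N=m$ gives the first inequality of the theorem. ∎
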